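# A Perimeter Law for Predictive Churn in a Gaussian Latent Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Local label smoothing and ensembling both reduce *prediction churn*, the disagreement between two runs of a training procedure. We determine the best possible trade-off between churn and accuracy for a family of binary tasks. The inputs are high-dimensional Gaussian patches whose scales encode a latent vector, and the label function on the latent space is arbitrary. The models are arbitrary functions of a linear first layer of width $W$. As $W\to\infty$, the least value of error $+\,\lambda\sqrt{\pi W/2}\cdot$churn over all training procedures equals the infimum of error $+\,\lambda\cdot$perimeter over latent decision regions.

We prove this in two regimes. The first has a worst-case patch covariance, independent seeds, any sample size, and patch dimension $D\gg W$. The second has a random covariance, shared seeds, and sample size between $W^6$ and $D/W^{14}$. There, one procedure attains the optimum for every latent task. When the latent density is bounded below, the population $k$-NN label, mollified and suitably thresholded, is within a constant factor of the optimum. Global label smoothing can be worse by an unbounded factor.

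## 1 Introduction

Two runs of a training procedure can reach the same accuracy and still label many test points differently. This is costly when each disagreement must be reviewed before a model is released. Bahri & Jiang (2021) proposed training on labels averaged over the $k$ nearest neighbors in a learned representation. In their experiments, this local smoothing reduced churn more than global smoothing did, and ensembles had lower churn than every single model.

Their theory shows that the $k$-NN label estimates a smoothed label function, but it does not concern churn. They also note the lack of a principled way to weigh churn against accuracy. Three questions remain. What is the Pareto frontier for a model of a given size? Which labels attain it? Can a better training procedure close the gap between one model and an ensemble?

We answer these questions in a model where many redundant input directions carry the same latent information, and a network can keep only $W$ of them. On the frontier,

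$$\text{churn}\;\approx\;\sqrt{\frac{2}{\pi W}}\;\times\;\text{perimeter of the latent decision region}.$$

Ensembling improves the first factor and local smoothing improves the second. Our contributions, all for binary tasks in this model, are the following.

- We compute the limiting error and churn of a simple procedure built from any regular soft label, for a single model or an ensemble (Theorem 1).
- We show that no procedure improves on the resulting frontier as $W\to\infty$, whatever its labels, loss, depth or computing budget. This holds for a worst-case covariance when $D\gg W$ and seeds are independent (Theorem 2). It also holds for a random covariance with shared seeds, in a polynomial range of sample sizes (Theorem 3).
- For latent densities bounded below, we show that the population $k$-NN label, mollified and with a tuned threshold, is within a constant factor of the frontier for every label function. Global smoothing has no such guarantee (Theorem 4 and the example after it).

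## 2 Related Works

**Prediction Churn.** Methods for reducing churn include anchoring (Milani Fard et al., 2016), co-distillation (Anil et al., 2018) and distillation from a base model (Jiang et al., 2022). Two theoretical works are closest to ours. Sun et al. (2016) derive the asymptotic instability of weighted nearest neighbor rules, optimize it against regret within that family, and give rates for plug-in rules. Eaton et al. (2026) bound the squared disagreement of regression models in terms of model size and the learning curve, and show that their bound for stacking is tight. To our knowledge, no earlier work identifies the frontier for hard predictions over all procedures of a given width.

**Replicability.** Hopkins et al. (2025) and Zhang (2026) study the sample size needed for low disagreement when seeds are shared and model size is unrestricted. Lower bounds in this area use the fact that a mean prediction cannot change quickly with the bias of a coin (Impagliazzo et al., 2022; Zhang, 2026). We apply that idea to the latent position of the test point, where width limits the rate of change. Topological arguments for finding hard distributions appear in Chase et al. (2023) and Hopkins et al. (2025).

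**Ensembles.** Allen-Zhu & Li (2023) explain the accuracy of ensembles through redundant features. Dern et al. (2025) show that ensembles of overparameterized random feature regressors behave like one larger model. Xu et al. (2012) show that sparsity conflicts with uniform stability. Our inputs are Gaussian scale mixtures, a classical model of image statistics (Wainwright & Simoncelli, 2000).

**Perimeter and Other Tools.** Perimeter penalties also arise in adversarial training (Bungert et al., 2023). Our proofs adapt several known ideas:

- the phase transition argument of Modica & Mortola (1977);
- the gradient bound for randomized smoothing (Salman et al., 2019);
- the rescaling of Forster (2002) and the variance drop inequality (Madiman & Barron, 2007);
- the convex relaxation of Chan et al. (2006);
- the near-optimality of local averages for $K$-functionals (DeVore & Lorentz, 1993).

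## 3 Algorithm

Fix $p\ge1$ and let $Q=[0,1]^p$. A *latent task* is a pair $(Z,Y)\in Q\times\{0,1\}$. We assume that $Z$ has a density $\mu$ that is continuous on $Q$, and we set $\mu=0$ outside $Q$. The label function $\eta(z)=\mathbb P(Y=1\mid Z=z)$ need only be measurable.

**Definition 1 (Inputs).** Let $\sigma>0$ and let $0\preceq\Sigma\preceq I_D$. The input $X\in\mathbb R^{D\times p}$ has columns, or patches,
$$X_i=e^{Z_i}\Sigma^{1/2}G_i+\sigma\xi_i,\qquad i=1,\dots,p.$$
Here the $G_i$ and $\xi_i$ are independent $N(0,I_D)$ vectors, independent of $(Z,Y)$.

The learner sees $n$ examples $(X,Y)$ and does not know $\Sigma$.

**Definition 2 (Width, error and churn).** Let $2\le W\le D$. A *model of width $W$* is a classifier $h(X)=g(AX)$, where $A\in\mathbb R^{W\times D}$ and $g:\mathbb R^{W\times p}\to\{0,1\}$ is measurable. A *procedure* is a measurable map from a training set and random seeds to such a model. For two runs $h,h'$ and a fresh test point, let
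$$\mathrm{Err}=\mathbb P(h(X)\ne Y),\qquad \mathrm{Churn}=\mathbb P(h(X)\ne h'(X)).$$
For $\lambda>0$, the *cost* of the procedure is
$$J_\lambda=\mathrm{Err}+\lambda\,\mathrm{Churn}/\gamma_W,\qquad \gamma_W=\sqrt{2/(\pi W)}.$$

For $p=1$ this includes every fully connected network whose first hidden layer has $W$ units. For $p>1$ it includes every network that begins with a shared linear patch embedding with $W$ channels. An ensemble of $m$ such models has width $mW$.

**Definition 3 (Perimeter and frontier).** A smooth soft label $u:\mathbb R^p\to[0,1]$ is *regular* if $\nabla u\neq0$ on $\{u=1/2\}\cap Q$ and the set $\{u=1/2\}\cap\partial Q$ has zero surface measure $\mathcal H^{p-1}$. Define
$$R(u)=\mathbb P\big(1[u(Z)>1/2]\ne Y\big),\qquad \mathrm{Per}(u)=\int_{\{u=1/2\}}\mu\,d\mathcal H^{p-1},$$
$$F(\lambda)=\inf_{u\text{ regular}}\big\{R(u)+\lambda\,\mathrm{Per}(u)\big\}.$$

The following procedure turns a soft label into a model.

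> **Algorithm 1** Soft-label ensemble
>
> 1. **Inputs:** a regular soft label $u$, width $W$, number of members $m$, and a $D\times D$ covariance $K$ that may depend on the training data.
> 2. Using a private seed, draw $A_1,\dots,A_m\in\mathbb R^{W\times D}$ with independent $N(0,K)$ rows.
> 3. On input $X$, member $j$ computes $\hat Z^{(j)}_i=\frac12\log\big(|A_jX_i|^2/W\big)$ for $i\le p$.
> 4. Predict $1$ if $\frac1m\sum_j u(\hat Z^{(j)})>\frac12$, and $0$ otherwise.

## 4 Theoretical Analysis

In all limits, $W\to\infty$ while $p$, $m$, $\lambda$, $u$ and the latent task stay fixed. The other parameters may depend on $W$. Proofs are in the Appendix.

**Theorem 1.** *Suppose there are numbers $\rho_W\to1$ such that, for a test point,*
$$\sup_{z\in Q}\mathbb E\Big[\big\|X^\top KX-\rho_W\,\mathrm{diag}(e^{2z_1},\dots,e^{2z_p})\big\|_F^2\;\Big|\;Z=z\Big]=o(1/W).\tag{1}$$
*Then Algorithm 1 satisfies $\mathrm{Err}\to R(u)$ and $\mathrm{Churn}/\gamma_{mW}\to\mathrm{Per}(u)$.*

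We next give two regimes in which (1) can be arranged and no procedure does better.

- When $n$ is arbitrary, we use independent seeds and a worst-case $\Sigma$.
- When $n\ll D$, we allow shared seeds and draw $\Sigma$ at random.

### 4.1 $n$ arbitrary

The two runs have independent seeds and follow either of two protocols.

- *Fresh data.* The runs receive independent training sets.
- *Same data.* Any $n$ values of $(Z,Y,G,\xi)$ are fixed, and one training set is built from them by Definition 1. Each run sees the inputs plus independent isotropic Gaussian noise of a fixed, arbitrarily small, positive variance.

The noise in the second protocol stands for numerical nondeterminism. Without it, a deterministic procedure trivially has no churn. Define
$$\mathcal S=\big\{0\preceq\Sigma\preceq I:\ \mathrm{tr}(I-\Sigma)\le\sqrt{WD}\big\}.$$

**Theorem 2.** *There is an absolute constant $C$ such that, under either protocol, for every latent task, every $n\ge1$, $\sigma>0$ and $\lambda>0$, and every procedure of width $W$,*
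$$\sup_{\Sigma\in\mathcal S}J_\lambda\ \ge\ F(\lambda)-\frac{C(\log W+1/\lambda)}{\sqrt W}-\sqrt{\frac WD}.$$
*If $D/W\to\infty$ and $\sigma^2\le1/W$, then*
$$\inf_{\text{procedures}}\ \sup_{\Sigma\in\mathcal S}J_\lambda\ \longrightarrow\ F(\lambda),$$
*where the procedures may depend on the latent task and on $\lambda$.*

In other words, giving up accuracy lowers churn only to the extent that it shortens the decision boundary. Some condition on $D/W$ is needed, since a model with $W=D$ can keep the whole input.

For example, let $p=1$, let $Z$ be uniform and let $Y=1[Z>1/2]$. A regular label has either perimeter at least $1$ or error $1/2$, so $F(\lambda)=\min(\lambda,1/2)$. Take $\lambda=1/2$ and $D/W\to\infty$. Then every procedure has a covariance on which
$$\mathrm{Churn}\ge(1-2\,\mathrm{Err}-o(1))\,\gamma_W.$$
When $\sigma^2\le 1/W$, Algorithm 1 with $m$ members has vanishing error and churn $(1+o(1))\gamma_W/\sqrt m$. So no relabeling or distillation scheme lets one accurate model match the ensemble on all covariances.

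### 4.2 $n\ll D$

The hard covariance in Theorem 2 depends on the procedure, so one might hope to avoid it by sharing a random seed. In high dimension this does not help.

**Assumption 1.** The following hold.

- $\sigma=W^{-2}$ and $W^6\le n\le D/W^{14}$.
- $\Sigma$ is the projection onto a uniformly random subspace $V$ of dimension $d=\lceil D/W^7\rceil$. Error and churn are averaged over $V$.
- Given $V$, the runs receive independent training sets. They may use both shared and private seeds, independent of $V$ and of the data.

We have not optimized the exponents.

**Theorem 3.** *Suppose Assumption 1 holds and let $\lambda>0$. Every procedure of width $W$, even one that knows the latent task, satisfies*
$$J_\lambda\ge F(\lambda)-O\big(\log W/\sqrt W\big).$$
*Conversely, there is a procedure of width $W$, not depending on $\mu$ or $\eta$, with $J_\lambda\to F(\lambda)$ for every latent task.*

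This determines the whole Pareto frontier in this regime. Let $\mathcal K$ be the closed convex hull of the points $(R(u),\mathrm{Per}(u))+\mathbb R_+^2$. Since the lower bound holds for all $\lambda$, every finite limit of $(\mathrm{Err},\mathrm{Churn}/\gamma_W)$ lies in $\mathcal K$. By Theorem 1, choosing $u$ with the shared seed matches or improves on each point of $\mathcal K$ in the limit.

### 4.3 Local versus global smoothing

It remains to choose the label. For a Lipschitz function $v$ with values in $[0,1]$, let
$$\mathcal E_\lambda(v)=\mathbb E|v(Z)-Y|+\lambda\,\mathbb E|\nabla v(Z)|.$$
For $t\in[0,1]$ put $v_t=(1+v-t)/2$, so that $\{v_t>1/2\}=\{v>t\}$.

Following Bahri & Jiang (2021), let $r(z)$ be the radius of the smallest ball around $z$ with probability $\beta$, and let
$$\widetilde\eta_\beta(z)=\frac1\beta\int_{B(z,r(z))}\eta\,\mu .$$
This is the population version of the $k$-NN label in the latent space, with $k=\lfloor\beta n\rfloor$.

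**Theorem 4.** *(i) $F(\lambda)$ is the infimum of $\mathcal E_\lambda(v)$ over smooth $v:\mathbb R^p\to[0,1]$.*

*(ii) Suppose $0<\mu_0\le\mu\le\mu_1$ on $Q$ and $0<\lambda\le1$. Let $\beta=\mu_0\omega_p(\lambda/8)^p$, where $\omega_p$ is the volume of the unit ball. Then for every measurable $\eta$, the function $\widetilde\eta_\beta$ is Lipschitz on $Q$ and*
$$\mathcal E_\lambda(\widetilde\eta_\beta)\le C\,F(\lambda),\qquad C=C(p,\mu_0,\mu_1).$$
*Moreover, for each $\varepsilon>0$ there are a smooth $v$ within $\varepsilon$ of $\widetilde\eta_\beta$ on $Q$ and a threshold $t\in[1/4,3/4]$ such that $v_t$ is regular and*
$$R(v_t)+\lambda\,\mathrm{Per}(v_t)\le2CF(\lambda)+\varepsilon.$$

Thus optimal smoothing is total variation denoising of the labels. The $k$-NN label approximates it with $k/n$ of order $\lambda^p$, a choice that does not depend on $\eta$. The constant multiplies the whole cost, including the Bayes error, so part (ii) is most informative for low-noise tasks.

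Global smoothing replaces $u$ by $(1-a)u+a/2$ with $a<1$. This changes neither $R$ nor $\mathrm{Per}$, and the resulting loss can be unbounded. Let $Z$ be uniform on $[0,1]^2$, let $\lambda\le1/4$, and let
$$Y=1\big[Z_2>\tfrac12+\lambda\sin(Z_1/\lambda^2)\big].$$
A straight boundary shows that $F(\lambda)\le2\lambda$, so local smoothing costs $O(\lambda)$. Thresholding a globally smoothed label gives either a constant classifier or the original boundary, whose length is of order $1/\lambda$. Both cost $\Omega(1)$.

## 5 Conclusion

In the two regimes studied here, the best trade-off between accuracy and churn is a geometric problem in the latent space. Width sets the churn per unit of decision boundary, and the labels set the amount of boundary. This gives ensembling and local smoothing separate and complementary roles.

The results concern binary labels and Gaussian scale mixtures. The upper bounds use an explicit prediction head rather than one trained by gradient descent. It remains open whether gradient descent attains the frontier, and how closely real data follow the same law.

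## A Proofs

Write $\Lambda=\Sigma^{1/2}$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. In the lower bounds we may assume that $A$ has orthonormal rows, by enlarging its row space if necessary and changing $g$. We use three standard facts.

**Mean central limit theorem** (Goldstein, 2010). If $U_1,\dots,U_W$ are i.i.d. with mean $0$ and variance $1$, then the Wasserstein-1 distance between $W^{-1/2}\sum_jU_j$ and $N(0,1)$ is at most $\mathbb E|U_1|^3/\sqrt W$.

**Coarea formula.** Let $v:\mathbb R^p\to[0,1]$ be smooth. Then $v_t$ is regular for almost every $t$, by Sard's theorem and because only countably many level sets can have positive measure in $\partial Q$. For bounded measurable $w\ge0$,
$$\mathbb E\big[w(v(Z))\,|\nabla v(Z)|\big]=\int_0^1w(t)\,\mathrm{Per}(v_t)\,dt.\tag{2}$$

**Continuity of level sets.** Let $u$ be regular. By the implicit function theorem, $\{u=1/2\}$ is covered near $Q$ by finitely many graphs. These vary continuously in $C^1$ when $u$ is perturbed in $C^1$. Also, $\mu$ is bounded, and it is continuous at $\mathcal H^{p-1}$-almost every point of the level set. By dominated convergence in these charts, $R$ and $\mathrm{Per}$ are continuous at $u$ in the norm of $C^1([-1,2]^p)$.

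The first lemma produces the perimeter and its constant.

**Lemma 1.** *Let $N_1,\dots,N_p$ be independent $N(0,I_W)$ vectors, let $\phi:\mathbb R^{W\times p}\to[0,1]$ be measurable, and let $q(z)=\mathbb E\,\phi(e^{z_1}N_1,\dots,e^{z_p}N_p)$. Then*
$$\mathbb E|q(Z)-Y|+\frac{\lambda}{\gamma_W}\,\mathbb E\big[2q(Z)(1-q(Z))\big]\ \ge\ F(\lambda)-\epsilon_W,$$
*where $\epsilon_W=C(\log W+1/\lambda)/\sqrt W$ and $C$ is absolute.*

*Proof.* Differentiating the Gaussian density shows that $q$ is smooth. For a unit vector $\nu$ it gives
$$\partial_\nu q=\sqrt{2W}\,\mathbb E[\phi S],\qquad S=\frac1{\sqrt W}\sum_{j=1}^WU_j,\qquad U_j=\frac1{\sqrt2}\sum_{i=1}^p\nu_i(N_{ij}^2-1).$$
The $U_j$ have variance $1$ and fourth moment at most $15$. So $S$ is within Wasserstein distance $\alpha=8/\sqrt W$ of $N(0,1)$. For any real $s$,
$$\mathbb E[\phi S]\le sq+\mathbb E(S-s)_+\le sq+\varphi(s)-s(1-\Phi(s))+\alpha.$$
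Take $s=-\Phi^{-1}(q)$ and write $\mathcal I=\varphi\circ\Phi^{-1}$. Then
$$|\nabla q|\le\sqrt{2W}\,(\mathcal I(q)+\alpha).$$
This also holds where $q\in\{0,1\}$, since the gradient vanishes there.

Define $w(t)=\sqrt\pi\,t(1-t)/(\mathcal I(t)+\alpha)$ and $a=\int_0^1w$. The gradient bound becomes
$$w(q)\,|\nabla q|\le 2q(1-q)/\gamma_W.\tag{3}$$
Concavity gives $\mathcal I(t)\ge\sqrt{2/\pi}\min(t,1-t)$. Hence $w(t)\le\sqrt\pi\,t(1-t)/\mathcal I(t)\le3$. Moreover,
$$\int_0^1\frac{\sqrt\pi\,t(1-t)}{\mathcal I(t)}\,dt=\sqrt\pi\int_{\mathbb R}\Phi(1-\Phi)=1.$$
Therefore
$$0\le1-a\le3\int_0^1\frac{\alpha\,dt}{\mathcal I(t)+\alpha}\le \frac{C\log W}{\sqrt W}.$$

Put $e_q=\mathbb E|q(Z)-Y|$ and $c_q=\mathbb E[2q(Z)(1-q(Z))]$. We have
$$R(q_t)\le e_q+\mathbb E\big|1[q(Z)>t]-q(Z)\big|,\qquad \int_0^1\big|1[q>t]-q\big|\,dt=2q(1-q).$$
For almost every $t$, $F(\lambda)\le R(q_t)+\lambda\,\mathrm{Per}(q_t)$. Integrate this against $w$ and use (2) and (3):
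$$aF(\lambda)\le e_q+3c_q+\frac{\lambda c_q}{\gamma_W}\le\Big(1+\frac{3\gamma_W}\lambda\Big)\Big(e_q+\frac{\lambda c_q}{\gamma_W}\Big).$$
Since $F\le1$, the lemma follows. ∎

The second lemma handles two models that read nearly orthogonal parts of the signal. They may share any amount of the noise $\xi$.

**Lemma 2.** *Fix $\Sigma$ and two models $h,h'$ of width $W$. Let $P,P'$ be the projections onto their row spaces, and let $\Pi$ be the projection onto the range of $\Lambda P$. Then*
$$\frac{\mathbb P(h\ne Y)+\mathbb P(h'\ne Y)}2+\frac{\lambda}{\gamma_W}\mathbb P(h\ne h')\ \ge\ F(\lambda)-\epsilon_W-\Big(1+\frac\lambda{\gamma_W}\Big)\frac{2\sqrt p}{\sigma}\,\|P'\Lambda\Pi\|_F .$$

*Proof.* Let $\widetilde X_i=X_i-e^{Z_i}P'\Lambda\Pi G_i$. Given $(Z,Y,G)$, both $X$ and $\widetilde X$ are Gaussian with covariance $\sigma^2I$. Two such laws with means at distance $\ell$ are within total variation $\ell/(\sqrt{2\pi}\sigma)$. Here $\mathbb E\ell\le e\sqrt p\,\|P'\Lambda\Pi\|_F$. So replacing $X$ by $\widetilde X$ changes the left side by at most the last term of the claim.

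Since $P\Lambda=P\Lambda\Pi$, we have
$$P\widetilde X_i=\sigma P\xi_i+e^{Z_i}P(I-P')\Lambda\,\Pi G_i,\qquad P'\widetilde X_i=\sigma P'\xi_i+e^{Z_i}P'\Lambda\,(I-\Pi)G_i.$$
The vectors $\Pi G_i$ and $(I-\Pi)G_i$ are independent. Hence $h(\widetilde X)$ and $h'(\widetilde X)$ are independent given $(Z,\xi)$. Let $q,q'$ be their conditional means.

For fixed $\xi$, both means have the form in Lemma 1 as functions of $Z$. This is because $W$ linear measurements of $G_i$ have the law of a linear image of $N_i$. The conditional probability of disagreement is
$$q(1-q')+q'(1-q)=q(1-q)+q'(1-q')+(q-q')^2.$$
Drop the square, apply Lemma 1 to $q$ and to $q'$, and average the two bounds over $\xi$. ∎

### Proof of Theorem 1

Let $b=\frac12(\log\rho_W)\mathbf 1$, which tends to $0$, and condition on $Z+b=z$. By (1), the matrix $\Gamma=X^\top KX$ of either run satisfies
$$\mathbb E\|\Gamma-\mathrm{diag}(e^{2z_i})\|_F^2=o(1/W)$$
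uniformly in $z$.

Given $X$ and the covariances $K$ of both runs, the rows of all the matrices $A_jX$ are independent. Each has law $N(0,\Gamma)$, with the $\Gamma$ of its run. Thus $(|A_jX_i|^2/W)_{i\le p}$ is an average of $W$ i.i.d. vectors with mean $(\Gamma_{ii})_i$ and covariance $(2\Gamma_{il}^2)_{i,l}$. This has two consequences.

(a) By Chebyshev's inequality, $\mathbb P(|\hat Z^{(j)}-z|\ge t)\le C/(Wt^2)$ for $0<t\le1$, uniformly in $z$.

(b) Along any convergent sequence $z_W$, the $2m$ vectors $\sqrt W(\hat Z^{(j)}-z_W)$ of the two runs converge in law to independent $N(0,I_p/2)$ vectors. This follows from the central limit theorem, Slutsky's lemma and the delta method.

Since $\mathbb P(u(Z)=1/2)=0$, part (a) gives $\mathrm{Err}\to R(u)$.

For the churn, put
$$s=\sqrt W\big(u(z)-\tfrac12\big),\qquad T=\sqrt W\Big(\frac1m\sum_ju(\hat Z^{(j)})-u(z)\Big),$$
and define $T'$ in the same way for the second run. The runs disagree when exactly one of $s+T$ and $s+T'$ is positive. Let $\pi_W(z)$ be the probability of this event. As $u$ is locally Lipschitz and $|s|\le\sqrt W$, part (a) gives
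$$\pi_W(z)\le C\min(1,s^{-2}).$$

Choose $c>0$ such that $|\nabla u|\ge c$ wherever $|u-1/2|\le c$ in a neighborhood of $Q$. Points outside this band contribute $O(1/W)$ to the churn. Inside it, the coarea formula gives
$$\sqrt W\,\mathrm{Churn}=\int_{|s|\le c\sqrt W}\int_{\{u=1/2+s/\sqrt W\}}\pi_W(z)\,\frac{\mu(z-b)}{|\nabla u(z)|}\,d\mathcal H^{p-1}(z)\,ds+o(1).$$
By (b), $T$ and $T'$ converge to independent $N(0,|\nabla u|^2/(2m))$ variables $T_\infty,T'_\infty$. For fixed $s$, continuity of level sets shows that the inner integral converges to
$$\int_{\{u=1/2\}}\mathbb P(-s\text{ lies between }T_\infty\text{ and }T'_\infty)\,\frac{\mu}{|\nabla u|}\,d\mathcal H^{p-1}.$$
The inner integral is also at most $C\min(1,s^{-2})$, so dominated convergence applies. The integral of the last probability over $s$ is
$$\mathbb E|T_\infty-T'_\infty|=|\nabla u|\sqrt{2/(\pi m)}.$$
Hence $\sqrt W\,\mathrm{Churn}\to\sqrt{2/(\pi m)}\,\mathrm{Per}(u)$. ∎

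### Proof of Theorem 2

Under either protocol, the two runs are i.i.d. for each $\Sigma$. The law of what a run sees is continuous in $\Sigma$ in total variation, because it contains nondegenerate Gaussian noise. The lower bound uses only these two properties. Put $\delta=\sqrt{W/D}$ and fix $\tau>0$.

*Step 1: choosing the covariance.* Let
$$M(\Sigma)=\mathbb E_\Sigma\big[A^\top(\tau I+A\Sigma A^\top)^{-1}A\big],$$
where $A$ is the first layer of a run. The integrand is bounded and Lipschitz in $\Sigma$, uniformly in $A$, so $M$ is continuous. The map $\Sigma\mapsto(I+M(\Sigma)/\delta)^{-1}$ sends the compact convex set $\{0\preceq\Sigma\preceq I\}$ into itself. By Brouwer's theorem it has a fixed point $\Sigma$. At this point, $\Lambda M\Lambda=\delta(I-\Sigma)$.

Define
$$B=(\tau I+A\Sigma A^\top)^{-1/2}A\Lambda,\qquad H=B^\top B.$$
Then $0\preceq H\preceq I$, the rank of $H$ is at most $W$, and
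$$\mathbb EH=\delta(I-\Sigma)\preceq\delta I.\tag{4}$$
Taking traces gives $\mathrm{tr}(I-\Sigma)\le W/\delta=\sqrt{WD}$. So $\Sigma\in\mathcal S$.

*Step 2: adding private noise.* Let $\widetilde h$ be the prediction of a run when $\sqrt\tau\,e^{Z_i}\zeta_i$ is added to $AX_i$. The $\zeta_i$ are independent $N(0,I_W)$ vectors, drawn separately for each run. The input to $g$ then has columns
$$\sigma A\xi_i+e^{Z_i}(\tau I+A\Sigma A^\top)^{1/2}N_i,\qquad N_i=(\tau I+A\Sigma A^\top)^{-1/2}(A\Lambda G_i+\sqrt\tau\zeta_i).$$
Given the model, the $N_i$ are independent standard Gaussians with $\mathrm{Cov}(N_i,G_i)=B$. So for each $\xi$, the function $q(z)=\mathbb E[\widetilde h\mid Z=z,\xi]$ has the form in Lemma 1, with $\phi$ averaged over the model.

*Step 3: the runs are almost conditionally independent.* Fix $(z,\xi)$ and let $f(G)=\mathbb E[\widetilde h\mid G]-q$. We claim that
$$\mathbb Ef^2\le\delta\,q(1-q).$$

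Expand $f$ in Hermite polynomials. Its coefficients are symmetric tensors $f_\ell$ of order $\ell\ge1$, normalized so that $\mathbb Ef^2=\sum_\ell\|f_\ell\|^2$. Let $\hat f=\mathbb E[f(G)\mid N,\text{model}]$. Given the model, $\hat f$ has Hermite coefficients $(I_p\otimes B)^{\otimes\ell}f_\ell$ as a function of $N$. With $\mathbf H=I_p\otimes H$, equation (4) gives
$$\mathbb E\hat f^2=\sum_{\ell\ge1}\mathbb E\big\langle f_\ell,\mathbf H^{\otimes\ell}f_\ell\big\rangle\le\sum_{\ell\ge1}\big\langle f_\ell,\big(\mathbb E\mathbf H\otimes I^{\otimes(\ell-1)}\big)f_\ell\big\rangle\le\delta\,\mathbb Ef^2.$$
Since $\widetilde h$ is a function of $N$ and the model,
$$\mathbb Ef^2=\mathbb E[f\,(\widetilde h-q)]=\mathbb E[\hat f\,(\widetilde h-q)]\le\sqrt{\delta\,\mathbb Ef^2}\,\sqrt{q(1-q)}.$$
This proves the claim.

Given $G$, the two noisy predictions are independent with mean $q+f(G)$. They therefore disagree with probability
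$$2q(1-q)-2\,\mathbb Ef^2\ge(1-\delta)\,2q(1-q).$$
By Lemma 1, averaged over $\xi$, the noisy runs have cost at least $F(\lambda)-\epsilon_W-\delta$.

*Step 4: removing the noise.* For any $0\preceq\Sigma\preceq I$, let $e_\tau(\Sigma)=\mathbb P_\Sigma(\widetilde h\ne h(X))$. Given the model and $Z$, the matrix $AX$ is a nondegenerate Gaussian. Continuity of translation in $L^1$ and dominated convergence give $e_\tau(\Sigma)\to0$ as $\tau\to0$.

The joint law of the run and the test point is continuous in $\Sigma$ in total variation. So the functions $e_\tau$ are equicontinuous on a compact set, and they converge uniformly. The noise changes the cost by at most $(1+2\lambda/\gamma_W)\sup_\Sigma e_\tau(\Sigma)$. Letting $\tau\to0$ proves the lower bound.

*Step 5: the upper bound.* Take $K=I/D$. Given $Z=z$, the entry $X_i^\top X_l/D$ has mean
$$1[i=l]\,\big(\sigma^2+e^{2z_i}\,\mathrm{tr}\,\Sigma/D\big)$$
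and variance $O(1/D)$. Thus (1) holds with $\rho_W=\mathrm{tr}\,\Sigma/D\to1$ along every sequence of covariances in $\mathcal S$. Theorem 1 with $m=1$ gives $\sup_{\mathcal S}J_\lambda\to R(u)+\lambda\,\mathrm{Per}(u)$. Now take the infimum over $u$. ∎

### Proof of Theorem 3

*Lower bound.* Here $\Lambda=P_V$, the projection onto $V$. Apply Lemma 2 conditionally on $V$ and the two models. It remains to bound $\mathbb E\|P'P_V\Pi\|_F$.

Let $U\subset V$ be the span of the $np$ vectors $P_VG_i$ in the second run's training set. For large $W$ we have $np\le d$. Splitting $P_V=P_U+(P_V-P_U)$ gives
$$\|P'P_V\Pi\|_F\le\|P_U\Pi\|_F+\|P'(P_V-P_U)\|_F.$$

Given $V$, the seeds and the first training set, $U$ is a uniform subspace of $V$ and $\Pi$ is fixed. Hence
$$\mathbb E\|P_U\Pi\|_F^2=\mathbb E\,\mathrm{tr}(P_U\Pi)\le Wnp/d.$$

Next condition on the seeds and on all the variables $Z,Y,\xi,P_VG$ of the second training set. These determine $P'$ and $U$. The conditional law of $V$ is invariant under orthogonal maps that fix $U$ pointwise. So the conditional mean of $P_V-P_U$ is
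$$\frac{d-np}{D-np}\,(I-P_U)\preceq\frac dD\,I,$$
and therefore $\mathbb E\|P'(P_V-P_U)\|_F^2\le Wd/D$.

Both $n/d$ and $d/D$ are $O(W^{-7})$, so $\mathbb E\|P'P_V\Pi\|_F=O(W^{-3})$. The last term of Lemma 2 then has expectation $O(W^{1/2}\cdot W^2\cdot W^{-3})=O(W^{-1/2})$.

*Upper bound: the first layer.* Let $x_1,\dots,x_{W^2}$ be the first patches of $W^2$ training examples, and let $\hat C=W^{-2}\sum_jx_jx_j^\top$. Let $\hat\kappa$ be $(\mathrm{tr}\,\hat C-\sigma^2D)/d$, clipped to $[1,e^2]$. Set
$$K=\hat C/(d\hat\kappa).$$
We verify (1) for fixed $V$. Put $\kappa=\mathbb Ee^{2Z_1}\in[1,e^2]$, and note that $\sigma^4D/d\le1/W$.

The variable $|x_j|^2$ has mean $\sigma^2D+\kappa d$ and variance $O(d^2)$. So $\mathbb E(\hat\kappa-\kappa)^2=O(W^{-2})$.

Let $\bar C=(\sigma^2I+\kappa P_V)/d$ and $C_i=\sigma^2I+e^{2z_i}P_V$. Given $Z=z$, the variable $X_i^\top\bar CX_l$ has mean
$$1[i=l]\,\mathrm{tr}(\bar CC_i)=1[i=l]\,\big(\kappa e^{2z_i}+O(1/W)\big)$$
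and variance at most $2\,\mathrm{tr}(\bar CC_i\bar CC_l)=O(1/d)$.

Given $X$, the variable $X_i^\top\hat CX_l/d$ is an average of $W^2$ i.i.d. terms with mean $X_i^\top\bar CX_l$. Each $x_j$ is conditionally Gaussian with covariance at most $e^2d\,\bar C$. So each term has second moment at most $C(X_i^\top\bar CX_i)(X_l^\top\bar CX_l)$, which has bounded expectation. Together these estimates give
$$\mathbb E\big\|X^\top\hat CX/d-\kappa\,\mathrm{diag}(e^{2z_i})\big\|_F^2=O(W^{-2}).$$
Since $\hat\kappa\ge1$, condition (1) follows with $\rho_W=1$.

*Upper bound: the label.* Fix a sequence $u_1,u_2,\dots$ of regular labels that is dense among the regular labels in $C^1([-1,2]^p)$. It does not depend on the task. By continuity of level sets,
$$\inf_j\{R(u_j)+\lambda\,\mathrm{Per}(u_j)\}=F(\lambda).$$
Let $J_j$ be the cost of Algorithm 1 with label $u_j$, $m=1$ and the above $K$. By rotation invariance, $J_j$ does not depend on $V$. Theorem 1 gives $J_j\to R(u_j)+\lambda\,\mathrm{Per}(u_j)$.

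Let $L=\lceil\log W\rceil$. Each run estimates $J_1,\dots,J_L$ from $W^3$ disjoint blocks of $2W^2+1$ examples. In each block it runs Algorithm 1 twice, on disjoint sets of $W^2$ examples, and evaluates the cost on the remaining example. The averages $\hat J_j$ are unbiased, and each term is $O(\sqrt W)$. So $\Delta=\max_{j\le L}|\hat J_j-J_j|$ has mean $O(L/W)$.

The shared seed supplies independent uniform variables $\theta_1,\dots,\theta_L\in[0,1]$. The run selects the index $\hat\jmath$ that minimizes $\hat J_j+\theta_j/L$. It then applies Algorithm 1 with $u_{\hat\jmath}$ to $W^2$ unused examples. For $W\ge3$ it uses at most $W^6$ examples in all.

Let $j^*$ minimize $J_j+\theta_j/L$. This index is common to both runs. If $\hat\jmath\ne j^*$, then two of the numbers $J_j+\theta_j/L$ are within $2\Delta$ of each other. Since $\theta$ is independent of $\Delta$,
$$\mathbb P(\hat\jmath\ne j^*)\le2L^3\,\mathbb E\Delta=O(L^4/W).$$
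Comparing with the procedure that always uses $j^*$ gives
$$J_\lambda\le\min_{j\le L}J_j+\frac1L+O\big(L^4/\sqrt W\big).$$
Thus $\limsup J_\lambda\le F(\lambda)$, which matches the lower bound. ∎

### Proof of Theorem 4

*Part (i).* For smooth $v$, equation (2) and Fubini's theorem give
$$\mathcal E_\lambda(v)=\int_0^1\big(R(v_t)+\lambda\,\mathrm{Per}(v_t)\big)\,dt\ \ge\ F(\lambda).\tag{5}$$
Conversely, let $u$ be regular. Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$. By (2) and continuity of level sets, $\mathcal E_\lambda\big(\chi((u-\frac12)/s)\big)\to R(u)+\lambda\,\mathrm{Per}(u)$ as $s\downarrow0$.

*Part (ii).* Constants depend only on $p,\mu_0,\mu_1$, and $L^1$ norms are taken with respect to Lebesgue measure. A ball of radius at most $1/2$ centered in $Q$ has a full orthant inside $Q$. With our choice of $\beta$, this gives $c\lambda\le r(z)\le\lambda/4$ on $Q$. By inclusion of balls, $r$ is 1-Lipschitz.

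For bounded integrable $g$, let $Sg(z)=\int_{B(z,r(z))}g$. This function is Lipschitz on $Q$, and $\|Sg\|_{L^1(Q)}\le C\lambda^p\|g\|_1$. Suppose $r$ is differentiable at $z$ and $g$ is continuous at almost every point of the sphere $\partial B(z,r(z))$. Then
$$\nabla Sg(z)=r^{p-1}\int_{\mathbb S^{p-1}}(\theta+\nabla r)\,g(z+r\theta)\,d\theta.\tag{6}$$

We claim that for almost every $z\in Q$ and all unit vectors $\theta$,
$$|\theta+\nabla r|\le C\,(1+\theta\cdot\nabla r).\tag{7}$$
For $p=1$ this holds with equality and $C=1$. For $p\ge2$, spheres meet $\partial Q$ in null sets, so (6) applies to $g=\mu$. Since $S\mu=\beta$ is constant, $-\nabla r$ is the mean of $\theta$ under the density proportional to $\mu(z+r\theta)$. That density is at most $2^p\mu_1/\mu_0$ times the uniform density. Hence $|\nabla r|\le1-c$, which implies (7).

On each line parallel to $\theta$, the map $z\mapsto z+r(z)\theta$ is nondecreasing and Lipschitz, with derivative $1+\theta\cdot\nabla r$. Changing variables along these lines gives
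$$\int_Q(1+\theta\cdot\nabla r)\,|g(z+r\theta)|\,dz\le\|g\|_1.$$
With (6) and (7), this yields $\|\nabla Sg\|_{L^1(Q)}\le C\lambda^{p-1}\|g\|_1$ for continuous $g$. Approximation in $L^1$ and lower semicontinuity of total variation extend the bound to bounded integrable $g$. So the averaging operator $Tf=S(f\mu)/\beta$ satisfies
$$\|Tf\|_{L^1(Q)}+\lambda\|\nabla Tf\|_{L^1(Q)}\le C\|f\|_{L^1(Q)}.\tag{8}$$

Partition $Q$ into equal cubes $Q_a$ with side length in $[\lambda/2,\lambda]$. Let $Q_a^*$ be the box formed by $Q_a$ and the cubes that touch it. Fix a smooth $v$, and let $c_a$ be its mean on $Q_a^*$. Since $T1=1$ and $r\le\lambda/4$,
$$T\eta-c_a=T\big((\eta-c_a)1_{Q_a^*}\big)\quad\text{on }Q_a.$$
By (8) and the Poincaré inequality on $Q_a^*$,
$$\begin{aligned}\|T\eta-\eta\|_{L^1(Q_a)}+\lambda\|\nabla T\eta\|_{L^1(Q_a)}&\le C\|\eta-c_a\|_{L^1(Q_a^*)}\\&\le C\|\eta-v\|_{L^1(Q_a^*)}+C\lambda\|\nabla v\|_{L^1(Q_a^*)}.\end{aligned}$$

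Sum over $a$, noting that almost every point lies in at most $3^p$ of the boxes. Jensen's inequality gives $\mathbb E|\eta(Z)-v(Z)|\le\mathbb E|Y-v(Z)|$. Using $\mu_0\le\mu\le\mu_1$, we obtain
$$\mathbb E|T\eta(Z)-\eta(Z)|+\lambda\,\mathbb E|\nabla T\eta(Z)|\le C\,\mathcal E_\lambda(v).$$
Also $\mathbb E|\eta(Z)-Y|\le2\,\mathbb E|v(Z)-Y|$. Since $T\eta=\widetilde\eta_\beta$, it follows that $\mathcal E_\lambda(\widetilde\eta_\beta)\le C\mathcal E_\lambda(v)$. Take the infimum over $v$ and use part (i).

Finally, extend $\widetilde\eta_\beta$ to a Lipschitz function from $\mathbb R^p$ to $[0,1]$ and mollify it. The mollifications converge uniformly, and their gradients converge in $L^1(Q)$. Choose one, $v$, within $\varepsilon$ of $\widetilde\eta_\beta$ and with $\mathcal E_\lambda(v)<CF(\lambda)+\varepsilon/2$. By (5), some $t\in[1/4,3/4]$ gives a regular $v_t$ with $R(v_t)+\lambda\,\mathrm{Per}(v_t)\le2\mathcal E_\lambda(v)$. ∎
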